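\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Worst-Case Regret of Passive Higher-Order Replicator Dynamics in Symmetric Contractive Matrix Games with an Interior Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payoff-based higher-order replicator dynamics add a linear filter in parallel with the integrator of standard replicator dynamics. Passivity of the filter was recently shown to give global convergence in symmetric strictly contractive matrix games. We determine how far this guarantee can be made quantitative. We consider symmetric contractive matrix games with at most $n$ strategies, entries in $[-1,1]$ and an interior Nash equilibrium, played from the uniform strategy with the filter at rest. Let $\gamma$ bound the gain of the filter, let $T$ be the horizon, and put $\Lambda=\min\{\gamma,\sqrt T\}$. First, we prove that every stable passive filter has regret at most $(2+6\Lambda)\log n$ against the equilibrium. Second, we construct games and strictly passive third-order filters, depending on $(n,\gamma,T)$, that attain this bound up to a constant factor when $C\log n\le\Lambda\le n$, where $C$ is an absolute constant. With $54$ strategies and unrestricted gain, the worst-case regret is already $\Omega(\sqrt{T/\log T})$, whereas standard replicator dynamics never exceed $\log n$. Finally, passivity and a gain bound give no last-iterate rate that is uniform over filters of all orders, even in a fixed game.
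\end{abstract}

\begin{IEEEkeywords}
Replicator dynamics, passivity, regret, lower bounds, learning in games.
\end{IEEEkeywords}

\section{Introduction}

In a population game, a large population divides itself among $n$ strategies, and the payoff of each strategy depends on this division \cite{sandholm2010}. A learning rule closes the loop by moving the population in response to the payoffs. Once the loop is known to converge to a Nash equilibrium, one may ask how much payoff is lost on the way. For replicator dynamics (RD) \cite{taylor1978} the answer is classical: from the uniform strategy, the regret is at most $\log n$ on every horizon \cite{sorin2009,kwon2017}.

Passivity has become a standard tool for proving convergence in contractive games \cite{hofbauer2009,fox2013,gao2020,aps2025}. Abdelraouf, Gupta and Shamma \cite{source} applied it to payoff-based higher-order RD, in which the integrator $1/s$ is replaced by $1/s+h(s)$. Anticipatory RD \cite{arslan2006} is an example. They proved local convergence in contractive games for strictly passive $h$, and they used incremental stability to prove global convergence in symmetric strictly contractive matrix games for passive $h$. In a sequel, they showed that passivity is necessary for local stability in all contractive games \cite{limits}.

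These results do not determine the cost of the transient. The quadratic Lyapunov function of \cite{source} involves the inverse of the payoff matrix on the tangent space, and it gives no bound that is uniform over games. Comparisons under a common payoff signal are favorable to passive filters: stable passive filters dominate standard RD locally, and anticipatory RD dominates it globally \cite{dominance}. Passivity has also been used to prove asymptotic convergence of momentum methods \cite{moalemi2026}. For particular discrete-time algorithms in zero-sum games, uniform rates are known to depend strongly on the notion of convergence \cite{cai2024,cai2025}. We know of no earlier worst-case regret bound, upper or lower, for the class of passive filters in the games of \cite{source}.

This paper gives both bounds for symmetric contractive matrix games with entries in $[-1,1]$ and an interior equilibrium. The filter is stable and starts at rest. In the first two results below, the game has at most $n$ strategies, play starts from the uniform strategy, $\|h\|_\infty\le\gamma$, and $\Lambda=\min\{\gamma,\sqrt T\}$. First, passivity implies that the regret up to time $T$ is at most $(2+6\Lambda)\log n$, whatever the order of the filter and the conditioning of the game (Theorem~\ref{thm:upper}). Second, and this is the main result, for $n\ge54$ and $\Lambda\ge C\log n$ some strictly contractive game and some strictly passive third-order filter have regret at least
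\[
c\,\min\{\eta\gamma,\sqrt{\eta T}\}\,\log n,\qquad \eta=\frac{\log n}{\log(n\Lambda)},
\]
where $c,C>0$ are absolute constants (Theorem~\ref{thm:lower}). The two bounds have the same order when also $\Lambda\le n$, and they differ by at most a logarithmic factor for larger $\Lambda$. Thus the exponent that passivity alone guarantees for the mean payoff loss is exactly $1/2$, compared with at least $1$ for standard RD. Third, in a fixed strictly contractive game there is no last-iterate rate common to all strictly passive filters of gain at most $3/2$ (Theorem~\ref{thm:last}).

\section{Notations}

We write $\Delta_n$ for the probability simplex, $\one$ for the all-ones vector, $\mathbf e_i$ for the coordinate vectors, and $\mathcal Z=\{z:\one^\top z=0\}$. The softmax mapping is $\sigma(z)_i=e^{z_i}/\sum_k e^{z_k}$, and $\KL(x\|x')=\sum_i x_i\log(x_i/x_i')$. The norm $\|\cdot\|$ is Euclidean, and $j=\sqrt{-1}$. For real $a$, let $a_\pm=\max\{\pm a,0\}$. For signals, $\langle y,w\rangle_T=\int_0^T y^\top w\,dt$ and $\|y\|_T^2=\langle y,y\rangle_T$. The response from rest of the filter $h$, applied to each coordinate of $y$, is $h*y$. The gain of $h$ is $\|h\|_\infty=\sup_\omega|h(j\omega)|$.

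\section{Preliminaries}

\subsection{Higher-order replicator dynamics and passivity}

A \emph{filter} is a real transfer function $h(s)=C_h(sI-A_h)^{-1}B_h$ with $A_h$ Hurwitz. The payoff-based higher-order RD of \cite{source} is
\begin{equation}\label{eq:RD}
\dot r=p,\qquad \dot x_h=(A_h\otimes I_n)x_h+(B_h\otimes I_n)p,\qquad
x=\sigma\big(r+(C_h\otimes I_n)x_h\big).
\end{equation}
We always take $x_h(0)=0$ and $r(0)=\log x_0$, where $x_0$ is an interior point of $\Delta_n$. Standard RD is the case $h=0$.

\begin{definition}[Passivity]
A filter is \emph{passive} if $\re h(j\omega)\ge0$ for all $\omega\in\R$. It is \emph{strictly passive} if the inequality is strict for all $\omega$.
\end{definition}

By causality and Parseval's identity, a passive filter satisfies
\begin{equation}\label{eq:passive}
\langle y,h*y\rangle_T\ge0,\qquad \|h*y\|_T\le\|h\|_\infty\|y\|_T
\end{equation}
for all $T>0$ and all $y$ that are square integrable on $[0,T]$.

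\subsection{Symmetric contractive games and regret}

A matrix game $p=Fx$ is \emph{contractive} if $z^\top Fz\le0$ on $\mathcal Z$, and \emph{strictly contractive} if the inequality is strict for $z\ne0$ \cite{hofbauer2009}. An interior state $x^*$ is a Nash equilibrium exactly when $Fx^*=\bar p\one$ for some $\bar p\in\R$.

\begin{definition}[Admissible game]
A matrix game is \emph{admissible} if $F=F^\top$, the game is contractive, $|F_{ik}|\le1$ for all $i,k$, and there is an interior Nash equilibrium $x^*$.
\end{definition}

The loss at a state and the regret against the equilibrium are
\[
\Gamma(x)=(x^*-x)^\top Fx,\qquad R_T=\int_0^T\Gamma(x(t))\,dt .
\]
In an admissible game $\Gamma(x)=x^{*\top}Fx^*-x^\top Fx$. Hence $R_T$ is also the total payoff that the population loses relative to equilibrium play. We put $D=\KL(x^*\|x_0)$, so that $D\le\log n$ when $x_0$ is uniform.

\subsection{Gradient feedback form}

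\begin{lemma}\label{lem:form}
An admissible game can be written as $F=\bar p\one\one^\top-A^\top A$ with $Ax^*=0$. For any such $A$, with columns $a_i$, let
\[
f(w)=\log\sum_i x_{0,i}\,e^{a_i^\top w}.
\]
Then $f$ is convex, $\nabla f$ is $1$-Lipschitz, $f(0)=0$, and $f\ge-D$. The solution of \eqref{eq:RD} with $p=Fx$ is $x=\sigma(\log x_0+A^\top w)$, where
\begin{equation}\label{eq:loop}
w(t)=-\int_0^t y\,ds-(h*y)(t),\qquad y=Ax=\nabla f(w).
\end{equation}
Moreover, $\Gamma(x)=\|Ax\|^2$ on $\Delta_n$.
\end{lemma}

\begin{proof}
The symmetric matrix $\bar p\one\one^\top-F$ annihilates $x^*$ and is positive semidefinite on $\mathcal Z$. Since $\R^n=\R x^*\oplus\mathcal Z$, it is positive semidefinite. This gives $A$ and the formula for $\Gamma$. Equation \eqref{eq:loop} follows from $p=\bar p\one-A^\top y$, because $\sigma$ ignores multiples of $\one$.

The Hessian of $f$ is the covariance matrix of the vectors $a_i$ under $x=\sigma(\log x_0+A^\top w)$. We have $\|a_i-a_k\|^2=2F_{ik}-F_{ii}-F_{kk}\le4$, and a random variable with values in an interval of length $2$ has variance at most $1$. Hence $0\preceq\nabla^2f\preceq I$. Finally, $Ax^*=0$ gives $f(w)+D=\KL(x^*\|x)\ge0$.
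\end{proof}

The standard inequalities for convex functions with $1$-Lipschitz gradient \cite[Thm.~2.1.5]{nesterov2004} now give
\begin{equation}\label{eq:smooth}
(\nabla f(w)-\nabla f(w'))^\top(w-w')\ge\|\nabla f(w)-\nabla f(w')\|^2,\qquad
f(w)\ge\tfrac12\|\nabla f(w)\|^2-D.
\end{equation}
For $h=0$, \eqref{eq:loop} is the gradient flow of $f$, along which $\|y\|$ is nonincreasing. Standard RD therefore satisfies $R_T\le D$ and $\Gamma(x(T))\le D/T$.

\section{Regret Guaranteed by Passivity}

We apply the incremental viewpoint of \cite{source} to a trajectory and its own delayed copy. Comparing a signal with its time shifts is also the idea behind the multipliers of O'Shea and of Zames and Falb \cite{oshea1967,zames1968}, and \eqref{eq:ZF} below is a form of their basic inequality. Extend $y$ and $w$ by zero to $t<0$, and write $y_\tau(t)=y(t-\tau)$ and $w_\tau(t)=w(t-\tau)$.

\begin{lemma}\label{lem:shift}
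If the game is admissible and $h$ is passive, then for all $\tau,T>0$,
\[
\Big\|\int_{T-\tau}^T y\,dt\Big\|^2+\|y-y_\tau\|_T^2\le2\tau D .
\]
\end{lemma}

\begin{proof}
By linearity and time invariance,
\begin{equation}\label{eq:diff}
(w_\tau-w)(t)=\int_0^t(y-y_\tau)\,ds+\big(h*(y-y_\tau)\big)(t).
\end{equation}
Together with \eqref{eq:passive}, this gives
\[
\langle y-y_\tau,w-w_\tau\rangle_T\le-\tfrac12\Big\|\int_{T-\tau}^T y\,dt\Big\|^2 .
\]
For $t\ge\tau$, the integrand on the left is at least $\|y-y_\tau\|^2$ by \eqref{eq:smooth}. For $t<\tau$ it equals $y^\top w$, and convexity and \eqref{eq:smooth} give $y^\top w\ge f(w)\ge\frac12\|y\|^2-D$. The left side is therefore at least $\frac12\|y-y_\tau\|_T^2-\tau D$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:RD} in an admissible game, with $h$ passive and $\|h\|_\infty\le\gamma$, where $\gamma\in(0,\infty]$. Then, for every $T>0$,
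\[
R_T\le\big(2+6\min\{\gamma,\sqrt T\}\big)D,\qquad
\Gamma\Big(\frac1T\int_0^T x\,dt\Big)\le\frac{2D}{T}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:shift} with $\tau=T$.

\textbf{(1) Bound in terms of $T$.} Divide $[0,T]$ into $k$ intervals of length $\tau=T/k$. On each interval $I$,
\[
\int_I\|y\|^2dt=\frac1\tau\Big\|\int_I y\,dt\Big\|^2+\frac1\tau\iint_{s,t\in I,\ s<t}\|y(t)-y(s)\|^2\,ds\,dt .
\]
Summing over the intervals and using Lemma~\ref{lem:shift} gives
\[
R_T\le2kD+\frac1\tau\int_0^\tau\|y-y_s\|_T^2\,ds\le(2k+T/k)D .
\]
The choice $k=\lceil\sqrt{T/2}\,\rceil$ yields $R_T\le(2+2\sqrt{2T})D$.

\textbf{(2) Bound in terms of $\gamma<\infty$.} By convexity of $f$,
\begin{equation}\label{eq:ZF}
\langle y,w_\tau-w\rangle_T\le\int_0^T\big(f(w_\tau)-f(w)\big)dt=-\int_{T-\tau}^Tf(w)\,dt\le\tau D .
\end{equation}
Let $\bar y=\tau^{-1}\int_0^\tau y_s\,ds$. The first term on the right of \eqref{eq:diff} is $\tau\bar y$. Hence \eqref{eq:ZF}, \eqref{eq:passive} and Lemma~\ref{lem:shift} give
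\[
\langle y,\bar y\rangle_T\le D+\frac\gamma\tau\sqrt{2\tau D}\,\|y\|_T,\qquad
\|y-\bar y\|_T\le\frac1\tau\int_0^\tau\sqrt{2sD}\,ds=\frac23\sqrt{2\tau D}.
\]
Take $\tau=3\gamma/2$. Then
\[
R_T=\langle y,\bar y\rangle_T+\langle y,y-\bar y\rangle_T\le D+\sqrt{16\gamma DR_T/3}\le D+\tfrac12R_T+\tfrac83\gamma D,
\]
so $R_T\le(2+16\gamma/3)D$.
\end{proof}

\begin{remark}
The regret against the best strategy in hindsight is $R_T+\max_i(-a_i^\top\int_0^Ty\,dt)$. Since $Ax^*=0$ and $\|a_i\|^2=\bar p-F_{ii}\le2$, it lies between $R_T$ and $R_T+2\sqrt{DT}$. Our lower bounds, and the $O(\sqrt T\log n)$ upper bound for $T\ge1$, therefore hold for it too.
\end{remark}

\begin{example}[The equilibrium must be interior]
Let $T\in2\pi\mathbb N$, let $x_0$ be uniform, and take
\[
F=\begin{bmatrix}1-\delta&0\\0&-1\end{bmatrix},\qquad h(s)=\frac{2T(s+\delta)}{(s+\delta)^2+1}.
\]
For $0<\delta<1$, the filter is strictly passive and the game is strictly contractive with equilibrium $\mathbf e_1$. At $\delta=0$ we have $\Gamma(x)=x_2$ and $\log(x_1/x_2)=t+2T\sin t$. Thus $x_2\ge1/2$ on the third of $[0,T]$ where $\sin t\le-1/2$. By continuity, $R_T\ge T/7$ for small $\delta>0$.
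\end{example}

\section{Lower Bound on the Regret}

The lower bound uses rescaled copies of one filter,
\[
h_0(s)=\frac{2s^2+s+1}{s^3+2s^2+2s+3}.
\]
Its denominator is Hurwitz by the Routh test, and direct computation gives
\begin{equation}\label{eq:h0}
\re h_0(j\omega)=\frac{3(1-\omega^2)^2}{(3-2\omega^2)^2+(2\omega-\omega^3)^2},\qquad
\frac1s+h_0(s)=3\Big(s+\frac{s}{s+1}+\frac{s}{s^2+1}\Big)^{-1}.
\end{equation}
In particular $h_0$ is passive, and $\gamma_0:=\|h_0\|_\infty\ge|h_0(j)|=1$. The second identity will turn \eqref{eq:loop} into the system
\begin{equation}\label{eq:aux}
\dot u=-\nabla\phi(u)-(u-v)-\re b,\qquad \dot v=u-v,\qquad \dot b=jb+u,
\end{equation}
where $u,v\in\R^5$ and $b\in\mathbb C^5$ all start at zero. We first construct a convex function $\phi$ for which $\nabla\phi(u)$ stays large on average for a long time. We then realize $\phi$ by a game.

\subsection{A long-lived oscillation}

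Let $m\ge1$ be an integer, and let $\mu,\ell>0$ satisfy
\begin{equation}\label{eq:param}
\ell\ge\max\{m,\,16\log\mu\}.
\end{equation}
Put
\[
K=3000,\quad \beta=\tfrac12\log2,\quad L=\frac mK,\quad \lambda=\frac L\ell,\quad M=\frac\mu\ell,\quad \varepsilon=(M\ell^{1/4})^{-1/2},
\]
and assume $M\ge1$. Define four linear forms on $\R^5$:
\[
Q=u_1,\qquad P=u_1+u_2,\qquad S=u_3-u_2,\qquad \theta=\ell(\varepsilon u_5-u_4).
\]
Let
\[
\chi(S)=\log\cosh(\beta(S-1)),\qquad W(P)=L^{-1}\log(1+e^{\mu P})-60P-W_0,
\]
where the constant $W_0\le L^{-1}\log2$ is chosen so that $\min W=0$. Finally, let
\begin{equation}\label{eq:phi}
\psi(u)=K\chi(S)+K\chi(u_4)+W(P)+L^{-1}\log\big(1+e^{\theta+\mu Q}+e^{\theta-\mu Q}\big),\qquad
\phi(u)=\psi(u)-\varepsilon u_5 .
\end{equation}
Each of the four terms of $\psi$ is convex and nonnegative.

Informally, $b$ is an undamped oscillator driven by $u$, so it keeps its amplitude in any direction in which $\phi$ holds $u$ nearly fixed. The first term of $\psi$ briefly moves $P$ away from the minimum of $W$, which excites $b_1+b_2$. The last term confines $Q$ to a slab of half-width about $|\theta|/\mu$. While the slab is open, the difference between the oscillations of $b_1$ and $b_2$ dies out and their sum survives, so $b_1$ acquires amplitude. The slow variable $u_5$ then closes the slab and traps this amplitude for a time of order $M\mu$.

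\begin{lemma}\label{lem:osc}
There are absolute constants $M_0,c_0>0$ such that, if \eqref{eq:param} holds and $M\ge M_0$, the solution of \eqref{eq:aux} satisfies
\[
\int_0^{M\mu}\|\nabla\phi(u(t))\|^2dt\ge c_0M\mu .
\]
\end{lemma}

\begin{proof}
Throughout, $M$ is sufficiently large. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$ and are uniform over parameters satisfying \eqref{eq:param}. We have
\[
\mu\ge M,\qquad \ell\ge16\log M,\qquad L\ge1/K,\qquad \lambda\le1/K,\qquad L/\mu\le1/M,\qquad \mu^{-1/2}\le\varepsilon\le M^{-1/2}.
\]
We use the constant $\alpha=10^{-8}$ and the times
\[
T_1=\tfrac1{10}M\ell^{1/4},\qquad T_2=M\ell^{3/4},\qquad T_3=\tfrac{\alpha}{100}M\mu .
\]
Thus $M=o(T_1)$, $T_1=o(T_2)$, $T_2=o(\mu)$ and $\mu=o(T_3)$.

\textbf{Step 0: Equilibrium and basic identities.}
Let $(q_0,q_+,q_-)=\sigma(0,\theta+\mu Q,\theta-\mu Q)$, and put $\rho=q_++q_-$ and $\kappa=\mu(q_+-q_-)/L$. Then $\kappa Q\ge0$, and
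\begin{equation}\label{eq:grad}
\nabla\phi=\Big(\kappa+W'(P),\ \ W'(P)-K\chi'(S),\ \ K\chi'(S),\ \ K\chi'(u_4)-\rho/\lambda,\ \ \varepsilon(\rho/\lambda-1)\Big).
\end{equation}
The derivative $\chi'(S)=\beta\tanh(\beta(S-1))$ has the sign of $S-1$, and
\begin{equation}\label{eq:chi}
K|\chi'|\le1040,\qquad K|\chi'(S)|\ge150\quad\text{if }|S-1|\ge\tfrac12 .
\end{equation}
The minimizer $P^*$ of $W$ solves $(1+e^{-\mu P^*})^{-1}=60L/\mu$, so $|P^*|\le\mu^{-1}\log(50\mu)=o(1)$. By \eqref{eq:grad}, $\nabla\phi$ vanishes at the point $u^*$ determined by
\[
(u_1^*,u_2^*,u_3^*)=(0,P^*,1+P^*),\qquad K\chi'(u_4^*)=1,\qquad \theta^*=\log\frac{\lambda}{2(1-\lambda)} .
\]
At this point $q^*=(1-\lambda,\lambda/2,\lambda/2)$. The number $u_4^*\in(1,3/2)$ is an absolute constant, and $|\theta^*|\le\log(2K\ell)=o(\ell)$. Hence $\|u^*\|^2=O(\varepsilon^{-2})$.

For $\bar u\in\R^5$, let
\[
E_{\bar u}=\tfrac12\big(\|u-\bar u\|^2+\|v-\bar u\|^2+\|b-j\bar u\|^2\big).
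\]
Since $\dot b=j(b-j\bar u)+(u-\bar u)$, differentiation along \eqref{eq:aux} gives
\begin{equation}\label{eq:energy}
\dot E_{\bar u}=-\nabla\phi(u)^\top(u-\bar u)-\|\dot v\|^2 .
\end{equation}
This identity holds coordinate by coordinate. Let $E$ be the part of $E_{u^*}$ that comes from the first three coordinates. Then $E(0)\le2$, and
\begin{equation}\label{eq:E}
-\dot E=\kappa Q+W'(P)(P-P^*)+K\chi'(S)(S-1)+\sum_{i\le3}\dot v_i^2 ,
\end{equation}
where every term on the right is nonnegative.

Put $\tilde u=u-u^*$ and $\tilde b=b-ju^*$. For every $\mathbf d\in\R^5$ and $t\ge0$, we claim that
\begin{equation}\label{eq:obs}
|\mathbf d^\top\tilde b(t)|\le3\int_t^{t+2\pi}\big(|\mathbf d^\top\nabla\phi|+|\mathbf d^\top\dot v|+|\mathbf d^\top\tilde u|\big)\,ds .
\end{equation}
Let $J=\int_t^{t+2\pi}|\mathbf d^\top\tilde u|\,ds$. For $0\le s\le2\pi$ we have $|\mathbf d^\top\tilde b(t+s)-e^{js}\mathbf d^\top\tilde b(t)|\le J$. Evaluate the equation
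\[
\re\mathbf d^\top\tilde b=-\mathbf d^\top(\nabla\phi+\dot v+\dot{\tilde u})
\]
at time $t+s$, multiply by $(1-\cos s)e^{-js}$, and integrate over $[0,2\pi]$. The left side is within $2\pi J$ of $\pi\mathbf d^\top\tilde b(t)$. The multiplier vanishes at both endpoints, and both it and its derivative have modulus at most $2$. Integrating the term $\dot{\tilde u}$ by parts therefore proves \eqref{eq:obs}.

\textbf{Step 1: The gradient is bounded after time $1$.}
Take $\bar u=(u_1^*,u_2^*,u_3^*,1,0)$. Then $\psi(\bar u)\le2Ke^{-\ell}\le\varepsilon$. Let $Z=(1+2E_{\bar u})^{1/2}$, so that $Z(0)^2=7+o(1)$. By \eqref{eq:energy} and convexity of $\psi$,
\[
Z\dot Z\le\psi(\bar u)-\psi(u)+\varepsilon u_5\le2\varepsilon Z-\psi(u).
\]
Consequently,
\begin{equation}\label{eq:Z}
|u_5(t)|\le Z(t)\le3+2\varepsilon t\quad(t\ge0),\qquad \int_0^1\psi(u)\,dt\le4 .
\end{equation}
On $[0,1]$ we have $Z\le4$. There, $\|\dot v\|^2\le32$, $\|\dot b\|^2\le32$, and
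\begin{equation}\label{eq:zeta}
\dot u=-\nabla\psi(u)+\zeta,\qquad \|\zeta\|\le\varepsilon+\sqrt3\,Z\le8 .
\end{equation}
We now use the usual smoothing estimate for gradient flows \cite{brezis1973}. By \eqref{eq:zeta}, $\frac{d}{dt}\psi(u)\le32-\frac12\|\dot u\|^2$ on $[0,1]$. Multiplying by $t$ and integrating by parts gives $\int_0^1t\|\dot u\|^2dt\le40$. Hence $\|\dot u\|^2\le80$ at some time in $[0,1]$.

At that time, $V:=\|\dot u\|^2+\|\dot v\|^2+\|\dot b\|^2\le144$. Differentiating \eqref{eq:aux} gives
\[
\tfrac12\dot V=-\dot u^\top\nabla^2\phi(u)\,\dot u-\|\dot u-\dot v\|^2\le0 .
\]
Also $\nabla\phi=-\dot u-\dot v-\im\dot b$. With \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:force}
V\le144,\qquad\|\nabla\phi\|\le21,\qquad |W'(P)|\le30,\qquad|\kappa|\le37\qquad(t\ge1).
\end{equation}
The third bound says that $(1+e^{-\mu P})^{-1}$ lies between $1/2$ and $3/2$ times its value at $P^*$, which is $60L/\mu=o(1)$. Therefore
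\begin{equation}\label{eq:P}
|P-P^*|\le1/\mu\qquad(t\ge1).
\end{equation}

\textbf{Step 2: The sum $b_1+b_2$ is excited.}
On $[0,1]$, equation \eqref{eq:zeta} and the bound $W'\ge-60$ give $\dot u_2\le68+K\chi'(S)$ and $\dot u_3\le8-K\chi'(S)$. By \eqref{eq:chi}, both derivatives are at most $1200$, and $\dot u_2\le-80$ whenever $S\le1/2$.

For $t\le1/4800$ we have $u_3\le1/4$, so $S\le1/2$ as long as $u_2>-1/60$. It follows that $u_2$ reaches $-1/60$ by time $1/4800$. It then stays at or below $-1/120$ for a time at least $1/144000$. Thus $\int_0^1(u_2)_-\,dt\ge4\alpha$.

By \eqref{eq:phi},
\[
L\psi\ge\theta+\mu|Q|,\qquad L\psi\ge(\mu-60L)P_+-\log2 .
\]
Since $|\theta|\le6\ell$ on $[0,1]$, \eqref{eq:Z} shows that $\int_0^1|Q|\,dt$ and $\int_0^1P_+\,dt$ are $o(1)$. As $P=Q+u_2$, we also get $\int_0^1P_-\,dt\ge4\alpha-o(1)$.

Define $B(t)=e^{-jt}(\tilde b_1+\tilde b_2)(t)$. Then $B(0)=-jP^*$ and $\dot B=e^{-jt}(P-P^*)$. Because $\cos t\ge1/2$ on $[0,1]$,
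\[
-\re B(1)\ge\tfrac12\int_0^1P_-\,dt-\int_0^1P_+\,dt-|P^*|\ge2\alpha-o(1).
\]
By \eqref{eq:P} and $T_2=o(\mu)$, we conclude that
\begin{equation}\label{eq:B}
|B(1)|\ge2\alpha-o(1),\qquad \sup_{1\le t\le T_2}|B(t)-B(1)|=o(1).
\end{equation}

\textbf{Step 3: The oscillation passes to $b_1$.}
Let $1\le t\le T_1$. By \eqref{eq:Z}, $\varepsilon|u_5|\le3\varepsilon+1/5\le1/4$. The fourth component of \eqref{eq:grad} and \eqref{eq:force} give $K\chi'(u_4)\ge-21$. Hence $u_4>1/2$ and $\theta\le-\ell/4$. Next, $\rho\le|q_+-q_-|+2e^\theta$, so
\[
\rho/\lambda\le37/M+2K\ell e^{-\ell/4}=o(1).
\]
The same component now gives $K\chi'(u_4)\le22$. Hence $u_4<3/2$ and $|\theta|\le2\ell$.

If $\mu|Q|\ge|\theta|+1$, then $|q_+-q_-|\ge(e-e^{-1})/(1+e+e^{-1})>1/2$. This is impossible, since $|q_+-q_-|\le37L/\mu=o(1)$. Thus $|Q|\le(2\ell+1)/\mu=o(1)$. We also have
\begin{equation}\label{eq:kappa}
|\kappa|\le K/\mu+8M\kappa Q\qquad(1\le t\le T_1).
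\end{equation}
Indeed, if $\mu|Q|\le\ell/8$, then $|\kappa|\le K\mu e^{-\ell/8}\le K/\mu$ by \eqref{eq:param}. Otherwise $8M|Q|>1$.

By \eqref{eq:E}, $S$ stays in a fixed bounded interval, and the integrals over $[0,\infty)$ of $\kappa Q$, $(S-1)^2$ and $\dot v_i^2$ for $i\le3$ are $O(1)$. Combining this with \eqref{eq:P}, \eqref{eq:kappa} and $M=o(T_1)$, we see that each of
\[
|\kappa|,\quad|Q|,\quad|P-P^*|,\quad|S-1|,\quad|\chi'(S)|,\quad|\dot v_i|\ \ (i\le3)
\]
has mean $o(1)$ on $[1,T_1]$. The same then holds for $|\tilde u_i|$ and $|v_i-u_i^*|$ with $i\le3$.

For $\mathbf d=\mathbf e_1-\mathbf e_2$ and $\mathbf d=\mathbf e_3$, the quantity $\mathbf d^\top\nabla\phi$ equals $\kappa+K\chi'(S)$ and $K\chi'(S)$, respectively. By \eqref{eq:obs}, $|\tilde b_1-\tilde b_2|$ and $|\tilde b_3|$ therefore have mean $o(1)$ on $[1,T_1-2\pi]$. Hence there is a time $t_1\in[1,T_1]$ at which all these quantities are $o(1)$ together.

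We have $|\tilde b_1|^2+|\tilde b_2|^2=\frac12|B|^2+\frac12|\tilde b_1-\tilde b_2|^2$, so $4E(t_1)=|B(t_1)|^2+o(1)$. Since $E$ is nonincreasing,
\[
|B(t)|^2+|\tilde b_1(t)-\tilde b_2(t)|^2\le4E(t)\le|B(t_1)|^2+o(1)\qquad(t\ge T_1).
\]
By \eqref{eq:B} and $|B|^2\le8$, this forces $\tilde b_1-\tilde b_2=o(1)$ uniformly on $[T_1,T_2]$. As $u_1^*=0$, we have $\tilde b_1=b_1$. Hence
\begin{equation}\label{eq:b1}
|b_1(t)|\ge\alpha-o(1)\qquad(T_1\le t\le T_2).
\end{equation}

\textbf{Step 4: The slab closes.}
Let $\Phi=\phi(u)-\phi(u^*)\ge0$. By \eqref{eq:energy} and convexity, $\dot E_{u^*}\le-\Phi$. Since $E_{u^*}(0)=O(M\ell^{1/4})$, there is a time $t_2\in[T_1,T_2]$ with $\Phi(t_2)=O(\ell^{-1/2})$.

Because $\nabla\phi(u^*)=0$, the quantity $\Phi$ is the sum of the Bregman divergences of the four terms of $\psi$, based at $u^*$. Each of them is at most $\Phi$. The term $K\chi(u_4)$ is a fixed function with positive second derivative, so $|\tilde u_4(t_2)|=O(\ell^{-1/4})$. The divergence of the last term is
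\[
L^{-1}\KL(q^*\|q)=L^{-1}\sum_{k\in\{0,+,-\}}q_k^*(e^{\nu_k}-1-\nu_k),\qquad \nu_k=\log(q_k/q_k^*).
\]
Since $q_k^*\ge\lambda/2$, at all times
\begin{equation}\label{eq:nu}
\sum_k(e^{\nu_k}-1-\nu_k)\le2\ell\Phi .
\end{equation}
Now $e^\nu-1-\nu\ge|\nu|-1$ and $\theta-\theta^*=\frac12(\nu_++\nu_-)-\nu_0$. Thus $|\theta-\theta^*|\le3+2\ell\Phi$, and at time $t_2$,
\[
\varepsilon|\tilde u_5|\le|\tilde u_4|+|\theta-\theta^*|/\ell=O(\ell^{-1/4}).
\]
It follows that $\|\tilde u(t_2)\|^2=O(1+M\ell^{-1/4})=o(M)$. By \eqref{eq:force}, $\|u-v\|=\|\dot v\|$ and $\|b-ju\|=\|\dot b\|$ are at most $12$. Therefore
\begin{equation}\label{eq:tail}
\int_{t_2}^\infty\Phi\,dt\le E_{u^*}(t_2)=o(M).
\end{equation}

\textbf{Step 5: The oscillation persists.}
We have $q_+-q_-=\frac\lambda2(e^{\nu_+}-e^{\nu_-})$ and $\nu_+-\nu_-=2\mu Q$. By \eqref{eq:nu}, $|q_+-q_--\lambda\mu Q|\le L\Phi$. Dividing by $L$ gives $|\kappa/\mu-MQ|\le\Phi$. Hence \eqref{eq:force} and \eqref{eq:tail} imply
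\[
\int_{t_2}^{T_3}|Q|\,dt\le\frac{37T_3}{M\mu}+o(1)=0.37\alpha+o(1).
\]
Since $\dot b_1=jb_1+Q$, \eqref{eq:b1} shows that $|b_1|\ge\alpha/2$ on $[t_2,T_3]$. Integrate \eqref{eq:obs} with $\mathbf d=\mathbf e_1$ over $[t_2,T_3-2\pi]$ to get
\[
\big(\tfrac\alpha2-o(1)\big)T_3\le6\pi\int_{t_2}^{T_3}\big(|\partial_1\phi|+|\dot v_1|+|Q|\big)\,dt .
\]
The integral of $|Q|$ is $O(1)$, and that of $|\dot v_1|$ is $O(\sqrt{T_3})$ by \eqref{eq:E}. Thus $\int_0^{T_3}|\partial_1\phi|\,dt\ge\alpha T_3/40$. By the Cauchy--Schwarz inequality, $\int_0^{T_3}\|\nabla\phi\|^2dt\ge\alpha^2T_3/1600$. Since $T_3=\alpha M\mu/100$, the lemma follows.
\end{proof}

\subsection{Realization by a matrix game}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $n\ge54$, $\gamma\in(0,\infty]$ and $T>0$ satisfy $\Lambda:=\min\{\gamma,\sqrt T\}\ge C\log n$, and put $\eta=\log n/\log(n\Lambda)$. Then there are a strictly contractive admissible game with at most $n$ strategies and a strictly passive third-order filter with $\|h\|_\infty\le\gamma$ such that, from the uniform strategy,
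\[
R_T\ge c\,\min\{\eta\gamma,\sqrt{\eta T}\}\,\log n .
\]
\end{theorem}

\begin{proof}
\textbf{(1) Parameters.} Let $m=\lfloor\log_9(n/6)\rfloor\ge1$ and $\ell=32\log(n\Lambda)$. Then $L=m/K$ and $\lambda=L/\ell$ are within absolute constant factors of $\log n$ and $\eta$, respectively. Set
\[
\tau=\min\{\gamma/\gamma_0,\sqrt{T/\lambda}\},\qquad \mu=\sqrt{\tau L/3}.
\]
We have $\Lambda/\gamma_0\le\tau\le\Lambda/\sqrt\lambda$. The upper bound gives $\mu^2\le\Lambda\ell$. Since $\ell\ge32\log54$, it follows that $16\log\mu\le\ell/4+8\log\ell\le\ell$. Also $m\le\ell$, so \eqref{eq:param} holds.

Write $\Lambda=k\log n$ with $k\ge C$. Then $\log(n\Lambda)\le(2+\log k)\log n$, and
\[
M^2=\frac{\tau L}{3\ell^2}\ge\frac{c'k}{(2+\log k)^2}
\]
for an absolute constant $c'>0$. Thus we can make $M$ as large as needed by the choice of $C$.

\textbf{(2) The game.} Since $LK=m$ and $e^{2\beta}=2$, the function $e^{L\phi(u)}$ is a constant multiple of
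\[
(e^{\beta S}+2e^{-\beta S})^m\,(e^{\beta u_4}+2e^{-\beta u_4})^m\,(1+e^{\mu P})\,(1+e^{\theta+\mu Q}+e^{\theta-\mu Q})\,e^{-60LP-L\varepsilon u_5}.
\]
Write each term with coefficient $2$ as two equal terms, and expand. The product becomes
\[
\sum_{i=1}^{n'}e^{3\mu a_i^\top u},\qquad n'=6\cdot9^m\le n,
\]
with vectors $a_i\in\R^5$. They satisfy $3\mu\|a_i\|\le(1+\sqrt2)\mu+O(\ell)$, so $\|a_i\|<1$ for large $M$.

Let $A$ have columns $a_i$, let $F=-A^\top A$, and let $x_0$ be uniform. Then $F$ is symmetric and contractive, and $|F_{ik}|<1$. The function $f(w)=\log\sum_ix_{0,i}e^{a_i^\top w}$ satisfies
\[
f(3\mu u)=L\phi(u)+\text{const},\qquad \nabla f(3\mu u)=\frac{L}{3\mu}\nabla\phi(u).
\]
The interior point $x^*=\sigma(3\mu A^\top u^*)$ satisfies $Ax^*=\nabla f(3\mu u^*)=0$. Hence it is a Nash equilibrium, and the game is admissible.

\textbf{(3) The filter.} Take $h(s)=\tau h_0(\tau s)$. It is passive, with gain $\tau\gamma_0\le\gamma$. Let $w$ solve \eqref{eq:loop}, and put $u(t)=w(\tau t)/(3\mu)$. By \eqref{eq:h0} and $\tau L=3\mu^2$, the transfer function from $-\nabla\phi(u)$ to $u$ is
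\[
\frac{\tau L}{9\mu^2}\Big(\frac1s+h_0(s)\Big)=\Big(s+\frac s{s+1}+\frac s{s^2+1}\Big)^{-1}.
\]
This is also the transfer function in \eqref{eq:aux}, and both systems start at rest. By uniqueness, $u$ is the solution of \eqref{eq:aux}. We have $M\mu=\lambda\tau/3\le T/\tau$, so Lemma~\ref{lem:osc} gives
\[
R_T=\frac L3\int_0^{T/\tau}\|\nabla\phi(u)\|^2dt\ge\frac{c_0}{9}L\lambda\tau=\frac{c_0}9L\min\{\lambda\gamma/\gamma_0,\sqrt{\lambda T}\}.
\]
This has the required order.

\textbf{(4) Strictness.} For $\delta>0$, replace $F$ and $h$ by
\[
F_\delta=F-\delta(I-x^*\one^\top)^\top(I-x^*\one^\top),\qquad h_\delta(s)=h(s+\delta).
\]
Then $F_\delta x^*=0$ and $z^\top F_\delta z\le-\delta\|z\|^2$ on $\mathcal Z$. The entries of $F_\delta$ lie in $[-1,1]$ for small $\delta$. By the maximum principle in the right half-plane, $h_\delta$ is strictly passive and $\|h_\delta\|_\infty\le\gamma$. On the fixed horizon $T$, the regret is continuous in $\delta$. A small $\delta$ therefore preserves half of the lower bound.
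\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows, because $\eta\ge1/2$ when $\Lambda\le n$.

\begin{corollary}
Let $R^*(n,\gamma,T)$ be the supremum of $R_T$ from the uniform strategy, over strictly contractive admissible games with at most $n$ strategies and strictly passive filters of gain at most $\gamma$. Let $n\ge54$.
\begin{enumerate}
\item If $C\log n\le\min\{\gamma,\sqrt T\}\le n$, then, with absolute implied constants,
\[
R^*(n,\gamma,T)=\Theta\big(\min\{\gamma,\sqrt T\}\log n\big).
\]
\item For fixed $n$ and $T\to\infty$, the quantity $R^*(n,\infty,T)$ is $\Omega(\sqrt{T/\log T})$ and $O(\sqrt T)$.
\item For fixed $n$ and $\gamma\to\infty$, the quantity $\sup_TR^*(n,\gamma,T)$ is $\Omega(\gamma/\log\gamma)$ and $O(\gamma)$.
\end{enumerate}
\end{corollary}

\begin{remark}
In a lower bound that grows with $T$, neither the filter nor the game can be held fixed. For the filter, this follows from Theorem~\ref{thm:upper}. For a fixed admissible game, $f$ has a minimizer $w^*$, since $0$ is in the relative interior of the convex hull of the $a_i$. With $Y=\int_0^Ty\,dt$, every passive filter satisfies
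\[
R_T\le\langle y,w-w^*\rangle_T\le-\tfrac12\|Y\|^2-Y^\top w^*\le\tfrac12\|w^*\|^2 .
\]
This is the quantitative form of the Lyapunov argument in \cite{source}.
\end{remark}

\begin{remark}
The growth of the regret is a nonlinear effect. Suppose that $f$ in \eqref{eq:loop} is replaced by a convex quadratic $\frac12(w-w^*)^\top H(w-w^*)-D$ with $f(0)=0$. Applying \eqref{eq:passive} to $H^{1/2}y$ gives, for every passive filter,
\[
\|y\|_T^2=\langle y,H(w-w^*)\rangle_T\le-\tfrac12Y^\top HY-Y^\top Hw^*\le D .
\]
\end{remark}

\section{Absence of a Uniform Last-Iterate Rate}

Theorem~\ref{thm:upper} controls the loss of the averaged state and the average of the loss. The loss at a given time has no such bound, because a passive filter can return an echo of the initial transient after an arbitrary delay.

\begin{theorem}\label{thm:last}
Fix a strictly contractive admissible game and an interior point $x_0\ne x^*$. There is $\delta>0$ such that, for every $T>0$, some strictly passive filter with $\|h\|_\infty\le3/2$, of order depending on $T$, gives $\sup_{t\ge T}\Gamma(x(t))>\delta$.
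\end{theorem}

\begin{proof}
For $\tau>T$ and an integer $k\ge1$, let
\[
h(s)=\frac1{s+1}+\frac{(1+s\tau/k)^{-k}}{2(s+1)^2}.
\]
Then $\re h(j\omega)\ge1/(2+2\omega^2)$ and $\|h\|_\infty\le3/2$. Let $X$ be a sum of $k$ independent exponential random variables of mean $\tau/k$, so that $\mathbb E|X-\tau|\le\tau/\sqrt k$. With $y=0$ for $t<0$, equation \eqref{eq:loop} reads
\begin{equation}\label{eq:echo}
w(t)=-\int_0^t(1+e^{s-t})y(s)\,ds-\mathbb E\,\xi(t-X),\qquad \xi(t)=\frac12\int_0^\infty se^{-s}y(t-s)\,ds .
\end{equation}
Since $\|y\|\le\sqrt2$, the function $\xi$ is Lipschitz on $\R$, and $w$ and $y$ are Lipschitz on $[0,\infty)$, all with absolute constants. We have $\xi(0)=0$, and $y(0)\ne0$ by strict contractiveness. Hence there are $t_0\in(0,1]$ and $c_1>0$, depending only on $\|y(0)\|$, such that $\|\xi(t_0)\|\ge c_1$.

Suppose that $\Gamma(x(t))=\|y(t)\|^2\le\delta$ for all $t\ge T$. Evaluating \eqref{eq:echo} at $\tau+t_0$ and at $\tau$ gives
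\begin{equation}\label{eq:jump}
\|w(\tau+t_0)-w(\tau)\|\ge c_1-C_1\big(\sqrt\delta+e^{T-\tau}+\tau/\sqrt k\big)
\end{equation}
with an absolute constant $C_1$.

On the other hand, $w$ lies in the range of $A$, where $A^\top$ is injective, and
\[
A^\top w=(I-\one x^{*\top})(\log x-\log x_0).
\]
Thus $w$ is a continuous function of $x$ that does not depend on the filter. By strict contractiveness, $\Gamma(x)\to0$ implies $x\to x^*$. We can therefore fix $\delta$, independently of $T$, $\tau$ and $k$, so that the left side of \eqref{eq:jump} and $C_1\sqrt\delta$ are both less than $c_1/3$. Taking first $\tau$ and then $k$ large contradicts \eqref{eq:jump}.
\end{proof}

\section{Conclusion}

We quantified the global convergence theorem of \cite{source} in symmetric contractive matrix games with bounded payoffs and an interior equilibrium. From the uniform strategy with the filter at rest, passivity bounds the regret by $(2+6\min\{\gamma,\sqrt T\})\log n$. Strictly passive third-order filters attain this order when $C\log n\le\min\{\gamma,\sqrt T\}\le n$. The averaged state keeps the $1/T$ rate of standard RD, while the current state has no rate that is uniform over filters. The constants in the construction are far from optimized. It remains open whether the logarithmic gap for fixed $n$ can be removed, and how few strategies suffice for the exponent $1/2$.

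\end{document}
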